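# Bounding the Response Time of DAG Tasks Using Long Paths in Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graham's response time bound for a DAG task was improved in 2022 by using several long paths, and the later multi-path bound chooses these paths optimally. Even the multi-path bound can demand a number of cores linear in the size of a series-parallel task for which two cores suffice. This paper derives a polynomial-time bound that cuts a path into segments and applies long paths to the workload still pending in each segment. The bound holds for every DAG and every work-conserving scheduler, and it never exceeds the multi-path bound.

For any achievable deadline, the new bound demands at most $O(\log h+\sqrt r)$ times the optimal number of cores. Here $h$ is the depth of the DAG, and the DAG is series-parallel apart from $r$ arbitrary extra edges. The optimum is the least number of cores that is safe under all work-conserving schedules, with preemption and early completion allowed. For series-parallel tasks, the worst-case factor therefore drops from linear to logarithmic. Assuming the Parameterized Inapproximability Hypothesis, no polynomial-time analysis achieves a constant factor for these tasks when execution times are given in binary.

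## I. Introduction

We consider a DAG (directed acyclic graph) task that runs on $m$ identical cores under an arbitrary work-conserving scheduler. Graham [1] bounded its response time by means of its volume and its longest path. He, Guan, Lv, Jiang and Chang [2] obtained a smaller bound from several disjoint long paths. He, Guan, Zhao and Lv [3] then allowed arbitrary lists of disjoint paths and computed the best list. Their multi-path bound is the strongest polynomial-time bound that we know of in this setting.

A main use of these bounds is to decide how many cores a task needs, as in federated scheduling [4]. Let $m^*$ be the least number of cores on which every work-conserving execution meets the deadline, with preemption and early completion allowed. The multi-path bound can be far from $m^*$. For a loop that spawns one vertex in each of 1000 iterations, it can demand 1001 cores although $m^*=2$. It overlooks that workload released early is used up while the loop advances.

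We derive a bound that accounts for this effect. Let $h$ be the largest number of edges on a path. Let $\chi\le h$ be the largest number of edges on a path at which the series-parallel property fails (Definition 1). Our results are as follows.

- For every DAG, the new bound is safe, is computable in polynomial time, and is at most the bounds of [1]–[3] (Theorem 2).
- For every DAG and every achievable deadline, it certifies the deadline on at most $2(\log_2h+\sqrt\chi+2)\,m^*$ cores (Theorem 3). Series-parallel DAGs have $\chi=0$, and adding $r$ edges gives $\chi\le2r$. The loop above needs at most 34 cores under the new bound.
- Assuming the Parameterized Inapproximability Hypothesis (PIH), and with execution times given in binary, no polynomial-time algorithm achieves a constant factor, even on series-parallel DAGs (Theorem 4).

Sections II and III give the background. Section IV derives the bound, and Section V computes it. Section VI proves the guarantee on the number of cores, Section VII proves the lower bound, and Section VIII concludes.

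## II. Related Work

For a single DAG task, the closest results are [2] and [3]. We use their notion of generalized path and their idea of discounting the workload of long paths. Ueter et al. [5] obtained a related bound with the help of vertex priorities, and [3] shows that the multi-path bound dominates it. He, Guan and Lv [6] reduce the bound by inserting edges, which the scheduler must then enforce. Our quantity $l_a(u)$ is a local form of their left length, but we leave the task unchanged. Sun et al. [7] compute the exact worst case under list scheduling with an SMT solver, without a polynomial running time guarantee.

For systems of several DAG tasks, federated scheduling [4] reserves cores for each heavy task according to a response time bound. We are not aware of a published polynomial-time bound with a sublinear guarantee relative to $m^*$, even for series-parallel tasks.

Several of our tools are standard. The relation between long paths and workloads of small height is Greene's duality [9]. Lemma 7 uses McNaughton's wrap-around idea [10]. Classifying intervals by dyadic midpoints is common in precedence scheduling, for example in [11]. Lemma 9 combines the usual list decoding of constraint systems with hashing, in the spirit of [15].

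## III. Preliminary

### A. Task Model

A task is a DAG $G=(V,E)$ with a unique source $v_{src}$ and a unique sink $v_{snk}\ne v_{src}$. Vertex $v$ has a rational worst-case execution time (WCET) $c(v)\ge0$.

We write $u\prec v$ if $u$ is a proper ancestor of $v$, and we put $des(u)=\{v:u\prec v\}$. Two distinct vertices are *parallel* if neither is an ancestor of the other. A *generalized path* is a sequence $a_0\prec a_1\prec\cdots$.

A *workload* is a function $z:V\to\mathbb R_{\ge0}$. Its total is $vol(z)$, and its largest sum along a path is $len(z)$. We write $vol(G)=vol(c)$, $len(G)=len(c)$ and $y^+=\max(y,0)$. The *depth* $h$ is the largest number of edges on a path.

A DAG is *series-parallel* if its order $\prec$ can be built from single vertices by series and parallel composition. Nested fork-join tasks are of this kind. An *N* consists of four vertices with $p\prec q$, $p\prec u$ and $w\prec u$, whose other three pairs are parallel. A DAG is series-parallel if and only if it has no N [8].

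**Definition 1 (Crossed Edge).** An edge $(p,q)$ is *crossed* if some $u,w$ complete it to an N as above. The largest number of crossed edges on one path is denoted by $\chi$.

**Lemma 1.** *If $G$ is obtained by adding $r$ edges to a series-parallel DAG $G_0$, then $\chi\le2r$.*

*Proof.* Fix a path, and call the endpoints of the added edges special. For each special $y$, the path has at most one edge $(p,q)$ with $p\preceq y$ and $q\not\preceq y$. Take an edge $(p,q)$ of the path other than these at most $2r$ edges, and suppose that $u,w$ complete it to an N.

No special $y$ satisfies $p\preceq y\preceq u$, since this would give $q\preceq u$. Hence $p\prec q$ and $p\prec u$ hold in $G_0$. Every path from $w$ to $u$ must use an added edge, or $G_0$ would contain this N.

Let $w'$ be the head of the last added edge on one such path. Then $p\not\preceq w'$ by the preceding observation, and $w'\not\preceq q$ because $w\not\preceq q$. So $w'$ is parallel to both $p$ and $q$, and $p,q,u,w'$ form an N in $G_0$. This is a contradiction. ∎

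### B. Runtime Behavior

An *execution sequence* assigns an execution time $e(v)\in[0,c(v)]$ to each vertex and specifies the running vertices at each time. Time is continuous, and the running set changes finitely often.

Vertex $v$ finishes at the first time $f(v)$ at which its predecessors have finished and it has run for $e(v)$. It is *eligible* while its predecessors have finished and it has not. Only eligible vertices may run, each on at most one core at a time.

The sequence is *work-conserving* if no core is idle while an eligible vertex waits. Its response time is $R=f(v_{snk})$. Let $R_m$ be the supremum of $R$ over all work-conserving sequences on $m$ cores. For a deadline $D\ge len(G)$, put
$$m^*=\min\{m:R_m\le D\}.$$

### C. The Multi-Path Bound

Let $W_j$ be the largest total WCET of $j$ disjoint, possibly empty, generalized paths.

**Theorem 1 (Multi-Path Bound [3]).**
$$R_m\le P_m:=\min_{0\le j<m}\left\{len(G)+\frac{vol(G)-W_{j+1}}{m-j}\right\}.$$

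The value $P_m$ is computable in polynomial time by minimum-cost flow [3]. The main theorem of [2] is the same formula for a given list of paths that begins with the longest path. Graham's bound is the term $j=0$. Both are therefore at least $P_m$.

**Example 1.** Let $v_0$ be a source of WCET 0. For $1\le i\le n$, give $v_{i-1}$ two successors $v_i$ and $u_i$ of WCET 1. Join $v_n$ and all the $u_i$ to a sink of WCET 0. This DAG is series-parallel, with $h=n+1$ and $len(G)=n$. Let $D=n$.

The vertices $u_1,\dots,u_n,v_n$ are pairwise parallel, so $P_m>D$ for all $m\le n$. We show that nevertheless $m^*=2$.

First, $f(v_j)\le j$ on two cores, by induction on $j$. Let $t$ be the end of the last period in which some $v_i$ with $i<j$ runs alone, with $t=i=0$ if there is none. Then $t\le i$, and $u_1,\dots,u_i$ have finished by $t$. Throughout $[t,f(v_j))$, either $v_j$ runs or two vertices run. Two running vertices cannot both lie on the path $(v_1,\dots,v_{j-1},u_j)$. So one of $u_{i+1},\dots,u_{j-1},v_j$ is always running, and $f(v_j)\le j$.

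Now consider the last period in which any $v_i$ runs alone, with the same convention. It ends by time $i$, and afterwards one of $u_{i+1},\dots,u_n$ is always running. Hence $R\le n$.

## IV. Response Time Analysis

### A. Analysis on an Execution Sequence

Fix a work-conserving sequence on $m$ cores. A time is *congested* if some eligible vertex is waiting. At such a time, $m$ vertices run.

The *clock* $\tau(t)$ is the amount of uncongested time in $[0,t)$. An eligible vertex runs whenever the clock advances. Put $X=\tau(R)$ and $Y=R-X$.

Starting from the sink and repeatedly moving to a predecessor that finishes last, we obtain a *critical path* $\pi_0,\dots,\pi_d$ with $\pi_0=v_{src}$ and $d\le h$. *Phase* $i$ is the interval in which $\pi_i$ is eligible. The phases partition $[0,R)$.

Let $X_i$ and $Y_i$ be the uncongested and congested time in phase $i$. Then
$$X_i\le c(\pi_i),\qquad X\le len(G),\qquad Y_0=0. \tag{1}$$

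The proofs in [2], [3] use discrete time, so we briefly verify Theorem 1 in the present model, using their restricted critical path.

*Proof of Theorem 1.* Let $S$ be a union of $j+1$ disjoint generalized paths of total WCET $W_{j+1}$. Form a generalized path $\lambda$ by starting at the sink and repeatedly moving to a last-finishing ancestor in $S$.

At any congested time, at least $m-j-1$ vertices outside $S$ run. Now take a time at which no vertex of $\lambda$ runs, and let $v$ be the first unfinished vertex of $\lambda$. All ancestors of $v$ in $S$ have finished. If the time is uncongested, an ancestor of $v$ outside $S$ is running. If it is congested, at least $m-j$ vertices outside $S$ run, because either the generalized path containing $v$ is idle or all of $S$ has finished.

Hence $vol(G)-W_{j+1}\ge(m-j-1)Y+R-len(G)$. By (1), $Y\ge R-len(G)$, and the theorem follows. ∎

For $a\prec u$, let $l_a(u)$ be the largest total WCET of a path from $a$ to $u$, not counting $a$.

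**Lemma 2.** *Let $a\prec u$, and suppose that every ancestor of $u$ outside $des(a)$ has finished by $f(a)$. For $t\ge f(a)$, the amount of $u$ executed after $t$ is at most*
$$\big(l_a(u)-\tau(t)+\tau(f(a))\big)^+.$$

*Proof.* Measure the clock from $f(a)$. Consider the vertices $w\in des(a)$ with $w\preceq u$, in topological order. By induction, the predecessors of $w$ finish by clock $l_a(w)-c(w)$, and $w$ finishes by clock $l_a(w)$.

If $u$ executes an amount $y>0$ after $t$, then before $t$ it has been eligible for at most $c(u)-y$ clock units. So the clock at $t$ is at most $l_a(u)-y$. ∎

**Method Overview.** We group the workload executed at congested times into batches. Each batch is attached to one point of the critical path, where Lemma 2 limits its size. We then show that some collection of batches, in disjoint segments of the path, accounts for all of $Y$. The best such collection can be bounded without knowing the execution sequence.

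### B. Segments

Fix an integer $j\ge0$ and a real number $\theta>0$. The *gain* of a workload $z$ is
$$\Psi(z)=\frac{vol(z)-j\cdot len(z)}{\theta}.$$

**Definition 2 (Segment Value).** Let $a\prec v$. A pair $(x,z)$ is *admissible* for $(a,v)$ if

- $0\le x\le l_a(v)-c(v)$;
- $z$ vanishes outside $U(a,v):=des(a)\setminus(des(v)\cup\{v\})$;
- $0\le z(u)\le\min\{c(u),(l_a(u)-x)^+\}$ for all $u\in U(a,v)$.

The *segment value* $g(a,v)$ is the maximum of $x+\Psi(z)$ over the admissible pairs.

The upper limit on $z(u)$ is what remains of $u$ after the descendants of $a$ have run for time $x$ on unlimited cores. By Greene's duality [9], the largest value of $vol(z)-j\cdot len(z)$ is this remaining volume minus the most that $j$ disjoint generalized paths can cover. This explains the link with Theorem 1, but the proofs do not use it.

**Definition 3 (Segmented Length).**
$$\Phi(j,\theta)=\max_{v_{src}=a_0\prec\cdots\prec a_t=v_{snk}}\left\{\sum_{i=0}^{t}c(a_i)+\sum_{i=1}^{t}g(a_{i-1},a_i)\right\}.$$

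The choice $z=0$ is always allowed. Hence $g\ge0$, and $\Phi$ is nonincreasing in $\theta$.

We return to the fixed execution sequence. For $0\le\beta<\mu\le d$, put
$$x_{\beta\mu}=\sum_{\beta<i<\mu}X_i.$$
By (1), $x_{\beta\mu}\le l_{\pi_\beta}(\pi_\mu)-c(\pi_\mu)$. A *batch on $(\beta,\mu]$* is a workload $z$ such that $(x_{\beta\mu},z)$ is admissible for $(\pi_\beta,\pi_\mu)$.

**Lemma 3.** *For any collection of batches $z$ on pairwise disjoint intervals,*
$$\Phi(j,\theta)\ge X+\sum_z\Psi(z).$$

*Proof.* For each interval $(\beta,\mu]$, delete from the critical path the vertices $\pi_i$ with $\beta<i<\mu$. Use the resulting generalized path in Definition 3. Each retained vertex contributes $c(\pi_i)\ge X_i$. Each pair $(\pi_\beta,\pi_\mu)$ contributes at least $x_{\beta\mu}+\Psi(z)$. All other terms are nonnegative. ∎

### C. Collecting the Interference

*Interference* is the execution, at a congested time of a phase $i$, of a vertex $u\ne\pi_i$. Its total amount is at least $(m-1)Y$.

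Such a vertex $u$ is parallel to $\pi_i$. Its *rank* is the least $\rho$ with $\pi_\rho\not\prec u$. Thus $1\le\rho\le i$, we have $\pi_{\rho-1}\prec u$, and $u$ is parallel to $\pi_\rho$. The *window* of this piece of interference is the integer interval $[\rho,i]$.

We call $u$ *crossing* if it has an ancestor parallel to both $\pi_{\rho-1}$ and $\pi_\rho$. In that case the edge $(\pi_{\rho-1},\pi_\rho)$ is crossed. Otherwise we call $u$ *nested*.

**Lemma 4.** *Let $\beta<\mu$. Let $z$ consist of interference whose windows contain $\mu$ and whose ranks exceed $\beta$. If $\beta=0$, or if all its vertices are nested, then $z$ is a batch on $(\beta,\mu]$.*

*Proof.* Let $z(u)>0$, and let $\rho$ be the rank of $u$. Since $\beta<\rho\le\mu$, we have $u\in U(\pi_\beta,\pi_\mu)$. Also $z(u)\le c(u)$, and all of $z(u)$ is executed after $t=f(\pi_{\mu-1})$. If $\beta=0$, Lemma 2 with $a=v_{src}$ gives the remaining inequality.

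Suppose that $u$ is nested, and put $p=\pi_{\rho-1}$. Let $w$ be an ancestor of $u$ outside $des(p)$. Either $w\preceq p$, or $w$ is parallel to $p$. In the second case $w$ is not parallel to $\pi_\rho$, and $w\notin des(p)$ forces $w\prec\pi_\rho$. In both cases $w$ has finished by $f(p)$, because $p$ is a last-finishing predecessor of $\pi_\rho$.

Lemma 2 with $a=p$ now gives
$$z(u)\le l_p(u)-\sum_{\rho\le i<\mu}X_i.$$
Moreover, $l_{\pi_\beta}(u)\ge l_p(u)+\sum_{\beta<i<\rho}c(\pi_i)$. Together with (1), this yields $z(u)\le l_{\pi_\beta}(u)-x_{\beta\mu}$. ∎

We will repeatedly use the following fact. If a workload $z$ is executed within a set of times of measure $y$, then $len(z)\le y$, because the vertices of a path never run simultaneously.

**Lemma 5.** *Let $Y>0$. If the interference by nested vertices is at least $(\lfloor\log_2h\rfloor+1)(j+\theta)Y$, then $R\le\Phi(j,\theta)$.*

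*Proof.* In each window $[\rho,i]$, choose the integer $\mu$ that is divisible by the largest power $2^\ell$ of two. Call $\mu$ the pivot and $\ell$ the level. The numbers $\mu\pm2^\ell$ are multiples of $2^{\ell+1}$, so
$$\mu-2^\ell<\rho\le\mu\le i<\mu+2^\ell. \tag{2}$$

There are at most $\lfloor\log_2h\rfloor+1$ levels. Fix a level $\ell$ that carries at least $(j+\theta)Y$ of the nested interference. For each pivot $\mu$ of this level, let $z_\mu$ be the nested interference with that pivot. By (2) and Lemma 4, $z_\mu$ is a batch on $(\mu-2^\ell,\mu]$.

Distinct pivots of level $\ell$ differ by at least $2^{\ell+1}$. So these intervals are disjoint, and by (2) the batches are executed in disjoint sets of phases. Hence $\sum_\mu len(z_\mu)\le Y$, which gives $\sum_\mu\Psi(z_\mu)\ge Y$. Lemma 3 gives $\Phi(j,\theta)\ge X+Y=R$. ∎

**Lemma 6.** *Let $Y>0$ and $b=\lfloor\sqrt\chi\rfloor$. If the interference by crossing vertices is at least $(b+1)(j+\theta)Y$, then $R\le\Phi(j,\theta)$.*

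*Proof.* A crossing vertex exists, so $b\ge1$. List in increasing order the indices $\rho$ for which $(\pi_{\rho-1},\pi_\rho)$ is crossed. Call every $(b+1)$-th index in this list a *checkpoint*. Since $\chi<(b+1)^2$, there are at most $b$ checkpoints.

Because $(b+1)(j+\theta)=(bj+\theta)+(j+b\theta)$, one of the following two cases holds.

*Case 1: at least $(bj+\theta)Y$ of the crossing interference has no checkpoint in its window.* Let $z_\rho$ be the part of this interference that has rank $\rho$. It is a batch on $(\rho-1,\rho]$, since here $x=0$ and $z_\rho(u)\le c(u)\le l_{\pi_{\rho-1}}(u)$.

The ranks that occur in phase $i$ are listed indices $\rho\le i$ with no checkpoint in $[\rho,i]$. There are at most $b$ of them. Hence $\sum_\rho len(z_\rho)\le bY$ and $\sum_\rho\Psi(z_\rho)\ge Y$. Apply Lemma 3.

*Case 2: at least $(j+b\theta)Y$ of the crossing interference has a checkpoint in its window.* Assign each piece to the last checkpoint $\mu$ in its window, and let $z_\mu$ be the workload assigned to $\mu$. By Lemma 4, it is a batch on $(0,\mu]$.

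All pieces from one phase are assigned to the same checkpoint. Hence $\sum_\mu len(z_\mu)\le Y$ and $\sum_\mu\Psi(z_\mu)\ge bY$. One of these at most $b$ batches has gain at least $Y$. Apply Lemma 3 to that batch alone. ∎

### D. Bound for the DAG Task

Define
$$\kappa=\lfloor\log_2h\rfloor+\lfloor\sqrt\chi\rfloor+2,\qquad \bar m=\frac{m-1}{\kappa}.$$

**Theorem 2.** *For every DAG task under any work-conserving scheduler on $m$ identical cores,*
$$R\le B_m:=\min\Big\{P_m,\ \min_{0\le j<\bar m}\Phi(j,\bar m-j)\Big\}, \tag{3}$$
*where $j$ ranges over integers and an empty minimum is $+\infty$.*

*Proof.* Theorem 1 covers the first term. Fix $j<\bar m$ and put $\theta=\bar m-j$. If $Y=0$, apply Lemma 3 to the empty collection. Otherwise the total interference is at least $(m-1)Y=\kappa(j+\theta)Y$. This is the sum of the thresholds in Lemmas 5 and 6, so one of the two lemmas applies. ∎

By construction, $B_m$ is at most the bounds of [1]–[3]. Section VI quantifies the improvement made by the second term of (3).

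## V. Computing the Bound

For $m\ge|V|$ we have $B_m=P_m=len(G)$, so assume $m<|V|$. We find the crossed edges by trying all pairs $u,w$. The values $h$, $\chi$ and $l_a(u)$ then come from longest-path computations. No series-parallel subgraph has to be identified.

For each $j<\bar m$, the value $\Phi(j,\bar m-j)$ is computed in three steps.

1. For each pair $a\prec v$, cut the range of $x$ at the values $l_a(u)$. On each resulting closed interval, the constraints of Definition 2 are linear in $(x,z)$.
2. On each interval, add variables $y(u)$ with $y(v_{src})\ge z(v_{src})$ and $y(u)\ge y(w)+z(u)$ for every edge $(w,u)$. The least feasible value of $y(v_{snk})$ is $len(z)$. Maximize $x+(vol(z)-j\,y(v_{snk}))/\theta$. The best value over the intervals is $g(a,v)$.
3. Find a longest source-to-sink path in the transitive closure, with vertex weights $c$ and edge weights $g$.

**Complexity.** For each $j$ we solve $O(|V|^3)$ linear programs of size $O(|V|+|E|)$. The total time is polynomial in the binary input length, with an exponent independent of $m$, $h$ and $\chi$.

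## VI. Extension to Multi-Task Systems

Under federated scheduling with constrained deadlines, each heavy task runs on its own cores. We give it the least $m$ with $B_m\le D$ and treat the light tasks as in [4]. To compare this allocation with $m^*$, we turn $\Phi(k-1,k)$ into an actual execution on $k$ cores.

**Lemma 7.** *Consider an execution sequence on unlimited cores in which $w(t)$ vertices run at time $t$. Suppose that at every time either $w(t)\ge k$ or all eligible vertices run. Then*
$$R_k\ge\int_0^{R}\max\{1,w(t)/k\}\,dt.$$

*Proof.* Take an interval of length $y$ with a fixed running set of $w>k$ vertices, and order these vertices cyclically. Replace the interval by $w$ intervals of length $y/k$, one for each set of $k$ cyclically consecutive vertices. Every vertex still receives $y$, and all $k$ cores are busy.

Leave the other intervals unchanged. The state at the end of each original interval is preserved, so the new sequence is work-conserving on $k$ cores. ∎

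In particular, $R_m$ is nonincreasing in $m$.

**Lemma 8.** *For every DAG and every integer $k\ge1$, we have $\Phi(k-1,k)\le R_k$.*

*Proof.* Take an optimal generalized path in Definition 3, and an optimal pair $(x,z)$ for each of its segments. Run the source for its WCET. Then treat the segments $(a,v)$ in order, each in three stages.

1. For time $x$, run the descendants of $a$ as early as possible on unlimited cores, using their WCETs.
2. Take the earliest-start schedule of $G$ with execution times $z$. Delete the times at which fewer than $k$ vertices run, and execute the rest.
3. Run $v$ alone for time $c(v)$.

Define $e(u)$ to be the total time that $u$ receives.

Stages 1 and 2 serve only $U(a,v)$, because $x\le l_a(v)-c(v)$. Later segments serve only $des(v)$. After stage 1, the unused part of the WCET of $u$ is $\min\{c(u),(l_a(u)-x)^+\}\ge z(u)$, so $e(u)\le c(u)$. An ancestor of a vertex that runs in stage 1 receives nothing in stage 2. Thus precedence is respected.

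In stage 1, an unfinished vertex that is not running has a running ancestor, so all eligible vertices run. In stage 2, at least $k$ vertices run. In stage 3, only $v$ is eligible. Hence Lemma 7 applies.

The deletion in stage 2 removes at most $(k-1)len(z)$ of workload. So the segment contributes at least $x+\Psi(z)+c(v)$ to the integral. Summing over the segments proves the lemma. ∎

**Theorem 3.** *For every DAG task and all positive integers $m,k$ with $m\ge(2k-1)\kappa+1$,*
$$R_m\le B_m\le R_k.$$
*Consequently, for every $D\ge len(G)$, the least $m$ with $B_m\le D$ satisfies*
$$m^*\le m\le(2m^*-1)\kappa+1\le2\big(\log_2h+\sqrt\chi+2\big)\,m^*.$$

*Proof.* We have $\bar m\ge2k-1$. So $j=k-1$ is allowed in (3), and $\bar m-j\ge k$. Theorem 2, monotonicity in $\theta$ and Lemma 8 give
$$R_m\le B_m\le\Phi(k-1,k)\le R_k.$$
Taking $k=m^*$ proves the second statement. ∎

**Corollary 1.** *The allocation is at most $2(\log_2h+2)\,m^*$ for a series-parallel task. It is at most $2(\log_2h+\sqrt{2r}+2)\,m^*$ for a series-parallel task with $r$ added edges. For no task does it exceed the allocation obtained from [1], [2] or [3].*

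*Proof.* Combine Theorem 3 with Lemma 1 and $B_m\le P_m$. ∎

## VII. Evaluation

The evaluation in this section is analytical. We report no experiments.

### A. Comparison with the Multi-Path Bound

In Example 1, the multi-path bound demands $n+1$ cores. By Theorem 3, the new bound demands at most $3\lfloor\log_2(n+1)\rfloor+7$. For $n=1000$, these numbers are 1001 and 34.

Savings of this size occur only for tight deadlines. Since $m^*\ge vol(G)/D$, Graham's bound is already within a factor $\lceil D/(D-len(G))\rceil$ of $m^*$ when $D>len(G)$. Theorem 3 needs no such slack.

### B. Comparison with All Polynomial-Time Bounds

PIH [12], in the form given in [13] and after the standard amplification of its gap, is the following unproved hypothesis.

> For every constant $\eta>0$, no algorithm with running time $F(N)\cdot\mathrm{poly}(\text{input length})$, where $F$ is computable, distinguishes satisfiable systems of $N$ two-variable constraints from systems in which every assignment satisfies fewer than $\eta N$ constraints.

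The constraints are given by tables, and the alphabet is part of the input.

**Theorem 4.** *Assume PIH. There is no constant $C$ for which a polynomial-time algorithm, given a series-parallel task with WCETs and deadline $D\ge len(G)$ in binary, always returns an $m$ with $m^*\le m\le Cm^*$.*

Suppose that such an algorithm exists. Fix an integer $\delta\ge6C$, and put $\eta=1/(\delta^3(\delta+1)^2)$. Take an instance of the problem above, and call the two cases *yes* and *no*.

The *labels* of a constraint are its satisfying pairs of values, numbered within $\{1,\dots,q\}$. A *labeling* chooses at most one label for each constraint. A *test* specifies a set of accepted labels for each constraint.

**Lemma 9.** *In time $2^{O(N)}\mathrm{poly}(\text{input length})$, one can compute a list of tests and a number $\alpha>0$, with $1/\alpha$ obeying the same bound, such that the following hold for $\sigma=\alpha^{\delta-1}/(4\delta^3qN)$.*

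- *In the yes case, there is a labeling of all $N$ constraints that is fully accepted by at least an $\alpha$ fraction of the tests.*
- *In the no case, for every labeling, at most a $\sigma$ fraction of the tests accept $N/\delta$ or more of its labels.*

*Proof.* Let $\ell$ be the least positive integer with $\gamma:=2^{\ell N}\ge8\delta^3qN$. Let $\deg(y)$ be the number of constraints containing variable $y$. A *seed* assigns a hash of $\ell\deg(y)$ bits to every pair consisting of a variable $y$ and a value.

By [14], one can construct, in time polynomial in the seed length and $1/\epsilon$, a list of seeds on which every nonempty parity of the bits has bias at most $\epsilon$. Take $\epsilon=\gamma^{-2\delta}$. By averaging characters, any $t$ independent linear equations over $\mathbb F_2$ hold for at most a fraction $2^{-t}+\epsilon$ of these seeds.

A test consists of a seed and one target hash for each variable. It accepts a label if both values of the label hash to their targets. There are $\gamma^2$ choices of targets. The yes case therefore holds with $\alpha=\gamma^{-2}$.

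In the no case, fix a labeling and a set $I$ of at least $N/\delta$ labeled constraints. Let $A_y$ be the set of values that their labels give to $y$. We claim that
$$\sum_y\deg(y)(|A_y|-1)^+\ge2\delta N. \tag{4}$$

Suppose not. For a constraint $e\in I$ on variables $y,y'$, put $s_e=|A_y|+|A_{y'}|$. Then $\sum_{e\in I}s_e\le(2\delta+2)N$. Choose the value of each variable uniformly from $A_y$, or arbitrarily if $A_y$ is empty. By convexity, the expected number of satisfied constraints is at least
$$\sum_{e\in I}\frac4{s_e^2}\ge\frac{4|I|^3}{(\sum_{e\in I}s_e)^2}\ge\eta N.$$
This contradicts the no case and proves (4).

If a test accepts all labels of $I$, its seed gives the same hash to all values in each $A_y$. By (4), this imposes at least $2\delta\ell N$ independent linear equations. So it holds for at most a fraction $2\gamma^{-2\delta}$ of the seeds. Summing over the at most $2^N\le\gamma$ sets $I$ gives $2\gamma^{1-2\delta}\le\sigma$. ∎

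**Construction.** Repeat the list of tests in $\lceil Nq/\sigma\rceil$ *rounds*. This gives a sequence of $S$ tests. Put
$$\xi_s=(q+1)(2^S-2^{S-s})\quad(1\le s\le S),\qquad W=\delta N.$$

We define series-parallel graphs $G_i$ and $K_i$ of a common length $L_i$, for $1\le i\le\delta$. They consist of *unit vertices* of WCET 1 and of *delay vertices*. Let $Q$ be the number of unit vertices in $G_\delta$. This number does not depend on the WCETs of the delay vertices. *Nominal* times refer to execution with full WCETs on unlimited cores.

The graph $G_1$ consists of $W$ parallel unit vertices, and $K_1$ consists of $\delta$ parallel unit vertices. Given $G_i$ and $K_i$, put
$$\Gamma=2(L_i+Q)+1,\qquad L_{i+1}=(q+1)2^S\Gamma.$$
Then $G_{i+1}$ is the parallel composition of one spine and $N$ lines.

- The *spine* is a series composition of delay vertices and $S$ copies of $G_i$, called *sites*. Site $s$ has nominal start $\xi_s\Gamma$, and the spine has length $L_{i+1}$.
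- The *line* of a constraint is a series composition of delay vertices and copies of $K_i$, called *combs*. For each label $a$ of this constraint accepted by test $s$, it has a comb $(s,a)$ with nominal start $(\xi_s+a)\Gamma$. The line ends with its last comb. A line without combs is one delay vertex of WCET 0.

The graph $K_{i+1}$ is the spine with each $G_i$ replaced by $K_i$.

The task is $G_\delta$, with a source and a sink of WCET 0 added. Its deadline is
$$D=L_\delta+\tfrac12(\alpha S)^{\delta-1}.$$

We record four properties of the construction.

- Each line of $G_{i+1}$ has length at most $L_{i+1}-Q$.
- A line runs at most $\delta$ unit vertices at a time.
- At most $1+(\delta-1)N\le W$ delay vertices run at a time.
- Since $K_i$ has $\delta S^{i-1}$ unit vertices, induction gives $Q\le\delta qWS^{\delta-1}$.

For fixed $\delta$, the binary description of the task is computable in time $2^{O(N)}\mathrm{poly}(\text{input length})$.

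**Lemma 10.** *In the yes case, $m^*>\delta W/2$.*

*Proof.* Take the labeling of Lemma 9. On each line, shorten the first delay vertex by $a\Gamma$, where $a$ is the label of the line's constraint and $\Gamma$ is the value for its level. Give all other vertices their WCETs, and run everything as early as possible on unlimited cores. Each copy of $G_i$ still takes time $L_i$.

If test $s$ accepts the whole labeling, every line starts a comb exactly when site $s$ starts. At least $(\alpha S)^{\delta-1}$ copies of $G_1$ are reached through such sites at all $\delta-1$ levels. These copies run in disjoint unit intervals. In each of these intervals, $W+(\delta-1)N\delta=\delta W$ vertices run.

Lemma 7 now gives $R_k\ge L_\delta+(\alpha S)^{\delta-1}>D$ for all $k\le\delta W/2$. ∎

**Lemma 11.** *In the no case, $m^*\le3W$.*

*Proof.* Suppose that a work-conserving sequence on $3W$ cores has $R>D$. We use the clock and the quantities $X,Y$ of Section IV-A. At each congested time, at least $2W$ unit vertices run. Hence $Y\le Q$ and $X>L_\delta-Q$.

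A component of the construction *starts* when its external predecessors have finished, and it is *active* until all its vertices finish. It is active for at most its length in clock units.

*Sites start almost on time.* Fix a copy of $G_{i+1}$, and measure the clock from its start. Site $s$ starts by clock $\xi_s\Gamma$. If it started before $\xi_s\Gamma-Q$, then the spine and all lines would finish by $L_{i+1}-Q$. The same saving of $Q$ would pass to every enclosing copy, giving $X\le L_\delta-Q$. So site $s$ is active only at clock values in $[\xi_s\Gamma-Q,\ \xi_s\Gamma+L_i]$.

*Lines rarely change labels.* The *lead* of a comb is its nominal start minus the clock at its actual start. Leads are nonnegative and nondecreasing along a line.

Say that a line *meets* site $s$ if one of its combs $(s',a)$ is active at the same time as that site. The lead of this comb then differs from
$$(\xi_{s'}-\xi_s+a)\Gamma$$
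by at most $L_i+Q<\Gamma/2$. So the integer $\xi_{s'}-\xi_s+a$ is nonnegative, and it is nondecreasing over the successive meetings of a line.

This excludes $s'<s$. If $s'>s$, the integer exceeds $\xi_{s+1}-\xi_s$. At any later site it would be at most
$$\xi_S-\xi_{s+1}+q=\xi_{s+1}-\xi_s-1,$$
so the line meets no later site. In all remaining meetings we have $s'=s$, and the labels $a$ are nondecreasing.

Thus, outside at most $Nq$ rounds, every meeting has $s'=s$ and each line uses at most one label in the round. Call a site *bad* if at least $N/\delta$ lines of its parent copy meet it. By Lemma 9 and the number of rounds, at most a fraction $2\sigma$ of the sites in each copy are bad. The sites of one level are disjoint and identical. Summing over the levels, at most $2\sigma\delta Q$ unit vertices lie in bad sites.

*Congestion requires a bad site.* The active copies of the graphs $G_i$ are nested. At a congested time, take the innermost one that contains a running unit vertex. At most $W$ unit vertices run in it.

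Suppose that no running unit vertex lies in a bad site. Then the lines of each enclosing copy run fewer than $(N/\delta)\delta=N$ unit vertices. The total is less than $2W$, which is impossible at a congested time.

So a unit vertex in a bad site runs at every congested time. Therefore
$$Y\le2\sigma\delta Q\le2\sigma\delta^3qNS^{\delta-1}=\tfrac12(\alpha S)^{\delta-1}.$$
This gives $R\le L_\delta+Y\le D$, a contradiction. ∎

*Proof of Theorem 4.* In the no case, the algorithm returns at most $3CW\le\delta W/2$ cores. In the yes case, it returns more than $\delta W/2$. It thus separates the two cases in time $2^{O(N)}\mathrm{poly}(\text{input length})$, contradicting PIH. ∎

## VIII. Conclusion

Applying long paths segment by segment gives a polynomial-time response time bound for all DAG tasks and all work-conserving schedulers. The bound never exceeds the multi-path bound, and its core allocation is within a factor $O(\log h+\sqrt\chi)$ of $m^*$. On series-parallel tasks, this replaces a linear factor by a logarithmic one. Under PIH and with binary WCETs, a constant factor is impossible. Theorem 4 does not determine the optimal growth rate, and it remains open whether $o(\log h)$ can be achieved for series-parallel tasks.
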